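# TAIL ESTIMATION WITHOUT A REMAINDER CONDITION, AT ALMOST ALL SAMPLE SIZES

Claude

*Autonomous unpublished manuscript*

Limit theorems for the generalised Pareto approximation require the number of exceedances to grow slowly, at a rate dictated by the unknown distribution $F$. We ask whether such a rate can be learned from the sample, assuming only that $F$ lies in a domain of attraction. We construct a single estimator of $F^n$, the distribution of the sample maximum, which is consistent for every such $F$ with extreme value index at least $-\frac12$, provided $n$ avoids an exceptional set depending on $F$. The sum of $1/n$ over the exceptional $n\le x$ can be made to grow as slowly as we please. It cannot be kept bounded, and the restriction on the index cannot be relaxed. A second rule finds the logarithm of the ideal number of exceedances to within a factor $1+o(1)$, outside a set of sample sizes of logarithmic density zero. When the index is known to be $-\frac12$, it gives for these sample sizes an asymptotically normal estimator of the endpoint, whose variance is the minimax variance over distributions at least as close to generalised Pareto form as $F$.

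*AMS subject classifications.* Primary 62G32; secondary 62G20, 62G30.

*Key words and phrases.* Extreme value theory, generalised Pareto distribution, threshold selection, endpoint, logarithmic density.

## 1. Introduction

Let $X_{(1)}\ge\dots\ge X_{(n)}$ be the ordered values of $n$ independent observations from $F$. Suppose that $F$ belongs to $\mathcal D_k$, the domain of attraction of
$$H_k(x)=\exp\{-(1-kx)_+^{1/k}\}.$$
We follow the sign convention of Smith (1987). Thus $-k$ is the extreme value index, and $k=1/\alpha$ for the limit law $\Psi_\alpha$.

Smith estimated the tail of $F$ by fitting the generalised Pareto distribution (GPD) to $N$ exceedances. His limit theorems involve a remainder function $\phi$, which measures the error of the GPD approximation, and require $N^{1/2}\phi$ to remain bounded at the threshold. The statistician must therefore know something about $\phi$. In discussing the case $\alpha=2$, Smith observed that $N$ can be allowed to grow very slowly, and this may seem to remove the difficulty. But how slowly depends on $F$. Our question is whether a slow enough sequence can be learned from the data when nothing is assumed about the remainder. We study it through two problems.

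PROBLEM 1. *Extrapolating past the sample.* We wish to estimate $F^n$ or, equivalently, tail probabilities of order $1/n$ with small relative error. For $k<\frac12$ this can be done under a second-order condition, with a threshold suited to it [Smith (1987), Section 8; de Haan and Ferreira (2006), Chapter 4]. Without such a condition, Pickands (1975) obtained consistency in absolute error for the distribution of the excesses, and resampling estimates $F^m$ for $m=o(n)$ [Athreya and Fukuchi (1997)]. With no assumption of a domain of attraction the problem is insoluble [Beirlant and Devroye (1999), Novak (2009); see also Mossel and Ohannessian (2019)].

PROBLEM 2. *Estimating the endpoint when $\alpha=2$.* If $F$ is smooth and known up to location, the maximum-likelihood estimator improves on the sample maximum by a factor $(\log n)^{1/2}$ [Woodroofe (1972)]. Under remainder conditions, estimators based on $N$ exceedances improve on it by $(\log N)^{1/2}$ [Hall (1982), Smith (1987), Section 6; see also Peng and Qi (2009)]. Only $\log N$ matters here, so one may hope to choose the threshold from the data with no loss at all.

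Many rules for choosing a threshold have been proposed; Belzile and Davison (2026) review them. Those with the strongest guarantees concern the index of a heavy tail [Hall and Welsh (1985), Drees and Kaufmann (1998), Grama and Spokoiny (2008), Carpentier and Kim (2015), Boucheron and Thomas (2015)]. The closest in its assumptions is that of Lederer, Sabourin and Taheri (2025), who prove an oracle inequality for Hill's estimator under regular variation alone. Extrapolation raises a further difficulty: the tail may change among the last few observations, where no test can detect it.

Our starting point is that, for a fixed $F$, such a change can come as a surprise at only a few sample sizes. For a set $E$ of integers write
$$m_E(x)=\sum_{n\in E,\ n\le x}n^{-1}.$$
We say that $E$ has *logarithmic density zero* if $m_E(x)=o(\log x)$. The main results are these.

1. Given any nondecreasing $\omega(x)\to\infty$, there is one estimator of $F^n$ which, for every $k\le\frac12$ and every $F\in\mathcal D_k$, is consistent outside a set $E=E(F)$ with $m_E(x)\le\omega(x)$ for large $x$ (Theorem 3.1).
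2. No estimator keeps $m_E$ bounded throughout any $\mathcal D_k$. For $k>\frac12$, none achieves even logarithmic density zero (Theorem 4.1).
3. For every $k$ and $F\in\mathcal D_k$, outside a set of logarithmic density zero, the ideal number of exceedances $N_n$ can be estimated to within a factor $N_n^{o(1)}$ (Theorem 5.1).
4. For every $F\in\mathcal D_{1/2}$, with $k$ known, this solves Problem 2 for the same sample sizes, with the minimax variance for the remainder of $F$ (Theorems 6.1 and 6.2). With $k$ unknown we need a weak condition on the remainder.

Several ingredients are borrowed. Judging a threshold by a distance to the GPD goes back to Pickands (1975), as does our estimator of $k$. Taking the largest acceptable window is in the spirit of Lepski (1990). Linear estimators of an endpoint were studied by Cooke (1980) and by Csörgő and Mason (1989). The counting of exceptional sample sizes resembles the growth lemmas for monotone functions in Hayman (1964). There is also a parallel in the prediction of ergodic sequences, which is possible on average but not at all times [Ryabko (1988)].

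Section 2 introduces a measure of misfit and the estimators. Sections 3 and 4 treat Problem 1. Section 5 gives the second rule, which is applied to Problem 2 in Section 6. Section 7 mentions some limitations.

## 2. Distance from the GPD

It is convenient to work with square roots of tail probabilities, since the sampling error is then nearly the same at all levels. Put
$$y(r)=F^{-1}(1-r^2),\qquad h_k(z)=(1-z^{2k})/k,\qquad h_0(z)=-2\log z.$$
By de Haan and Ferreira (2006), Theorem 1.1.6, $F\in\mathcal D_k$ if and only if, for some positive function $a$,
$$\{y(Rz)-y(R)\}/a(R)\to h_k(z),\qquad R\to0,\ z>0. \tag{2.1}$$
The convergence is then locally uniform, and $F^n\{a(n^{-1/2})x+y(n^{-1/2})\}\to H_k(x)$.

A *curve* is a function $g=b+ah_k$ on $(0,\infty)$, with $a>0$. Its inverse is extended by $0$ above the range of $g$ and by $\infty$ below it, so that $(g^{-1})^2$ is a GPD tail. Let $\mathcal G$ be the family of all curves, and $\mathcal G_{1/2}$ the family with $k=\frac12$, which consists of the decreasing straight lines. Both are closed under rescaling of $z$. Let $\mathcal A$ be either family, and define
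$$\Delta(R)=\inf_{g\in\mathcal A}\ \sup_{0<r\le R}|g^{-1}(y(r))-r|,\qquad D(N)=\inf_{g\in\mathcal A}\ \max_{i\le N}|g^{-1}(X_{(i)})-i^{1/2}|.$$
The function $\Delta$ is nondecreasing. A line lying below $y(R)$ shows that $\Delta(R)\le R$. The statistic $D(N)$ is its sample counterpart.

Let $\xi_1,\xi_2,\dots$ be independent standard exponential variables, with partial sums $\Gamma_i$. We may take
$$X_{(i)}=y(r_i),\qquad r_i=(\Gamma_i/\Gamma_{n+1})^{1/2}.$$
Write $z_i=n^{1/2}r_i$ and $\lambda(i)=\{\log\log(i+15)\}^{1/2}$.

LEMMA 2.1. (a) *If $F\in\mathcal D_k$ and $h_k\in\mathcal A$, then $\Delta(R)=o(R)$ as $R\to0$.*

(b) *There are variables $W_n=O_p(1)$ such that, for all $N\le n$,*
$$|z_N-N^{1/2}|\le W_n\lambda(N),\qquad |D(N)-n^{1/2}\Delta(r_N)|\le2W_n\lambda(N).$$

PROOF. (a) Take $g(r)=y(R)+a(R)h_k(r/R)$. By (2.1), $g^{-1}(y(Rz))/R\to z$ locally uniformly. By monotonicity the convergence is uniform on $(0,1]$.

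(b) The first bound follows from the law of the iterated logarithm and $\Gamma_{n+1}/n=1+O_p(n^{-1/2})$. We may assume $W_n\ge1$. Rescaling a curve that nearly attains $\Delta(r_N)$ gives $D(N)\le n^{1/2}\Delta(r_N)+W_n\lambda(N)$.

Conversely, suppose $g$ fits $X_{(1)},\dots,X_{(N)}$ with error $d$. Let $r_i\le r\le r_{i+1}$, where $0\le i<N$ and $r_0=0$. Then $g^{-1}(y(r))$ lies within $d$ of the interval $[i^{1/2},(i+1)^{1/2}]$, while $n^{1/2}r$ lies within $W_n\lambda(N)$ of it. Hence $n^{1/2}\Delta(r_N)\le d+1+W_n\lambda(N)$. □

Each of our rules produces a random integer $M$. The aim is to establish the following condition along a set of sample sizes.

**(C)** $M\to_p\infty$, and there are constants $\varepsilon_n\to0$ and $Z_n\le\varepsilon_nn^{1/2}$ such that
$$n^{1/2}\Delta(Z_nn^{-1/2})<\varepsilon_n,\qquad P(9M\le Z_n^2)\to1.$$

Under (C), the largest observations are almost those of an exact GPD.

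PROPOSITION 2.2. *Assume* (C). *There are nonrandom curves $g_n=b_n+a_nh_{k_n}\in\mathcal A$ such that*
$$g_n(z+\varepsilon_n)\le y(zn^{-1/2})\le g_n(z-\varepsilon_n),\qquad \varepsilon_n<z\le Z_n, \tag{2.2}$$
*and, with probability tending to* 1,
$$X_{(i)}=g_n(w_i)\quad(i\le4M),\qquad\text{where }\ \max_{i\le4M}|w_i-\Gamma_i^{1/2}|=O_p(\varepsilon_n). \tag{2.3}$$
*If $F\in\mathcal D_k$, then $k_n\to k$ and $F^n(a_nx+b_n)\to H_k(x)$.*

PROOF. Choose $g_n$ with $|g_n^{-1}(y(zn^{-1/2}))-z|\le\varepsilon_n$ for $z\le Z_n$. This gives (2.2). With probability tending to 1 we have $z_1>\varepsilon_n$ and $z_{4M}\le3M^{1/2}\le Z_n$. Then $w_i=g_n^{-1}(X_{(i)})$ is within $\varepsilon_n$ of $z_i$ for $i\le4M$. Also
$$|z_i-\Gamma_i^{1/2}|=z_i\,|1-(\Gamma_{n+1}/n)^{1/2}|=O_p(Z_nn^{-1/2})$$
uniformly in these $i$, which proves (2.3).

By (2.1) and (2.2), $\{g_n(z)-y(n^{-1/2})\}/a(n^{-1/2})\to h_k(z)$ for each $z$. Since
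$$4^{k_n}=\{g_n(2)-g_n(4)\}/\{g_n(1)-g_n(2)\}, \tag{2.4}$$
we obtain $k_n\to k$. Taking $z=1,2$ then gives $a_n\sim a(n^{-1/2})$ and $b_n=y(n^{-1/2})+o(a_n)$. □

We now define the estimators. With $s_J=\sum_{i\le J}i^{-1}$, let
$$\hat k=\log_2\frac{X_{(2M)}-X_{(4M)}}{X_{(M)}-X_{(2M)}},\qquad \hat a=\frac{X_{(M)}-X_{(2M)}}{h_{\hat k}(M^{1/2})-h_{\hat k}((2M)^{1/2})},$$
$$\hat b(J)=s_J^{-1}\sum_{i\le J}i^{-1}\{X_{(i)}-\hat a\,h_{\hat k}(i^{1/2})\}.$$
They may be given any value when undefined. The weights $1/i$ are needed at $k=\frac12$, where each doubling of the rank carries the same information about location.

LEMMA 2.3. *Suppose that $M\to_p\infty$ and that* (2.3) *holds with $\varepsilon_n\to0$ and $k_n$ bounded. Put $\delta_M=\lambda(M)M^{-1/2}$ and*
$$A_J=\sum_{i\le J}i^{-1}(\Gamma_i^{1/2}-i^{1/2}),\qquad A_J^*=\max_{i\le J}|A_i|.$$

(a) *$\hat k-k_n=O_p(\delta_M)$ and $\hat aM^{\hat k}/(a_nM^{k_n})=1+O_p(\delta_M)$.*

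(b) *If $J\le M$ is a random positive integer and $P\{(2k_n-1)\log J\le2\}\to1$, then*
$$\Sigma_J:=\sum_{i\le J}\frac{h_{k_n}(w_i)-h_{k_n}(i^{1/2})}{i}=-2A_J+O_p\big(|J^{k_n-1/2}-1|A_J^*+1+\varepsilon_n\log J\big).$$

(c) *Almost surely, $A_J^*=o(\log J)$ as $J\to\infty$. If $T\to\infty$ is nonrandom and $(\log J)/T\to_p1$, then $A_J^*=O_p(T^{1/2})$ and $A_J/T^{1/2}\to_d\mathscr N(0,1)$.*

PROOF. Uniformly in $i\le4M$, we have $w_i-i^{1/2}=O_p(1)\lambda(i)$, and $w_i/i^{1/2}$ is bounded away from $0$ and $\infty$ in probability.

(a) For $l=1,2$, the homogeneity of $h_k$ gives
$$X_{(lM)}-X_{(2lM)}=a_n(lM)^{k_n}\{-h_{k_n}(2^{1/2})+O_p(\delta_M)\}.$$
Both assertions follow.

(b) The numbers $p_i=i^{k_n-1/2}$, $i\le J$, are monotone, start at 1, and are at most $e$ on the stated event. Since $h_k'(z)=-2z^{2k-1}$, Taylor's formula gives, uniformly in $i\le J$,
$$h_{k_n}(w_i)-h_{k_n}(i^{1/2})=-2p_i(\Gamma_i^{1/2}-i^{1/2})+O_p\{\varepsilon_n+\lambda^2(i)i^{-1/2}\}.$$
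Divide by $i$ and sum. Summation by parts shows that $\sum_{i\le J}p_i(A_i-A_{i-1})$ differs from $A_J$ by at most $2|p_J-1|A_J^*$.

(c) We have
$$\Gamma_i^{1/2}-i^{1/2}=\frac{\Gamma_i-i}{2i^{1/2}}-\frac{(\Gamma_i^{1/2}-i^{1/2})^2}{2i^{1/2}}.$$
The last term contributes a convergent series to $A_J$. Put $t_l=\frac12\sum_{i\ge l}i^{-3/2}=l^{-1/2}+O(l^{-3/2})$. The first term contributes $\sum_{l\le J}(\xi_l-1)(t_l-t_{J+1})$. Hence, almost surely,
$$A_J=B_J+O(\lambda(J)),\qquad B_J=\sum_{l\le J}l^{-1/2}(\xi_l-1).$$
The sum $B_J$ has independent terms and variance $s_J\sim\log J$. Kolmogorov's strong law gives $B_J=o(\log J)$, and Lyapunov's theorem gives $B_{\lfloor e^T\rfloor}/T^{1/2}\to_d\mathscr N(0,1)$.

By Kolmogorov's inequality, the maximum of $|B_i|$ over $\log i\le2T$ is $O_p(T^{1/2})$. Likewise, for each $\eta>0$, the oscillation of $B_i$ over $|\log i-T|\le\eta T$ is $O_p((\eta T)^{1/2})$, with a bound not depending on $\eta$. This allows the index to be random. □

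Our estimator of $F^n$ is
$$\hat H_n(x)=H_{\hat k}\Big(\frac{x-\hat b(J)}{\hat a}\Big),\qquad J=\Big\lfloor\min\Big\{\log M,\ \exp\frac1{(2\hat k-1)_+}\Big\}\Big\rfloor. \tag{2.5}$$
The second term in the minimum protects against the possibility that $k_n$ approaches $\frac12$ slowly from above. We write $\|\cdot\|$ for the supremum norm.

PROPOSITION 2.4. *If $F\in\mathcal D_k$ with $k\le\frac12$, and* (C) *holds, then $\|\hat H_n-F^n\|\to_p0$.*

PROOF. By Proposition 2.2 and Lemma 2.3(a), $\hat k\to_pk$ and $\hat a/a_n=1+O_p(\delta_M\log M)$. Since $k\le\frac12$, it follows that $J\to_p\infty$. Also
$$(2k_n-1)\log J\le1+2|\hat k-k_n|\log J\le2$$
with probability tending to 1. Now
$$\frac{\hat b(J)-b_n}{a_n}=\frac{\Sigma_J}{s_J}+\frac1{s_J}\sum_{i\le J}\frac{h_{k_n}(i^{1/2})-(\hat a/a_n)h_{\hat k}(i^{1/2})}{i}.$$
The first term is $o_p(1)$ by Lemma 2.3(b) and (c). Because $J\le\log M$, the second is $O_p\{\delta_M(\log M)^C\}$ for some constant $C$. Thus $\hat H_n(a_nx+b_n)\to_pH_k(x)$ for each $x$. The same limit holds for $F^n(a_nx+b_n)$, and both convergences are uniform since $H_k$ is continuous. □

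## 3. A rule with very few exceptions

Take $\mathcal A=\mathcal G$. Fix a nondecreasing sequence of positive integers $j=j_n\to\infty$ with $j_n\le n^{1/3}$, and define
$$\hat v=\max\Big\{j^{-1/4},\ \max_{j\le N\le n/j}\frac{D(N)}{N^{1/2}}\Big\},\qquad M=\lfloor1/\hat v\rfloor. \tag{3.1}$$
The rule takes the worst relative misfit seen over a long range of thresholds, and guards against a repetition of it among the top observations.

THEOREM 3.1. *Let $F\in\mathcal D_k$, for any real $k$. There is a nonrandom set $E$, depending on $F$, such that*
$$m_E(x)\le j_x(1+\log j_x)^2\quad\text{for all integers }x\ge1, \tag{3.2}$$
*and* (3.1) *satisfies* (C) *as $n\to\infty$ outside $E$. In particular, if $k\le\frac12$, then*
$$\|\hat H_n-F^n\|\to_p0,\qquad n\to\infty,\ n\notin E.$$

REMARK. The bound (3.2) does not involve $F$, and by the choice of $j_n$ it can be made to grow as slowly as desired. The estimator does not use $k$. For $k\le\frac12$ and $n\notin E$, it follows that $-n^{-1}\log\hat H_n(x)$ estimates $1-F(x)$ with vanishing relative error, uniformly while $n\{1-F(x)\}$ stays in a compact subset of $(0,\infty)$. This includes levels that the sample is unlikely to reach.

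PROOF. Put $\psi(R)=\Delta(R)/R\le1$, and
$$V_j(R)=\max\big\{j^{-1/4},\ \sup\{\psi(R'):R\le R'\le\tfrac12j^{-1/2}\}\big\},$$
an empty supremum being $0$. The function $V_j$ is nonincreasing, with values in $[j^{-1/4},1]$. With $j=j_n$, define
$$v_n=V_j\big((j/n)^{1/2}\big),\qquad E=\{n:V_j(n^{-1/2})>2v_n\}.$$
By Lemma 2.1(a), $v_n\to0$.

We first prove (3.2). Let $n\in E$, and choose the integer $l$ with $v_n\le2^{-l}<2v_n$. Then $1\le l\le\frac14\log_2j$. The number $R_{j,l}=\inf\{R:V_j(R)\le2^{-l}\}$ lies between $n^{-1/2}$ and $(j/n)^{1/2}$. Hence
$$R_{j,l}^{-2}\le n\le jR_{j,l}^{-2}.$$
For given $j$ and $l$, the sum of $1/n$ over this interval is at most $1+\log j$. Summing over $l$, and then over $j\le j_x$, gives (3.2).

Next we compare $\hat v$ with $v_n$. By Lemma 2.1(b), uniformly in $j\le N\le n$,
$$z_N/N^{1/2}\to_p1,\qquad D(N)/N^{1/2}=(n/N)^{1/2}\Delta(r_N)+o_p(j^{-1/4}). \tag{3.3}$$
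With probability tending to 1, $r_N\le2j^{-1/2}$ for all $N\le n/j$. So $\hat v\to_p0$ by Lemma 2.1(a), and $M\to_p\infty$.

For $(j/n)^{1/2}\le R\le\frac12j^{-1/2}$, take $N=\lceil2nR^2\rceil$. For large $n$ we have $j\le N\le n/j$ and $N\le3nR^2$. With probability tending to 1, $r_N\ge R$ for all such $R$ at once. Then (3.3) gives
$$\hat v\ge3^{-1/2}\psi(R)-o_p(j^{-1/4}),$$
uniformly in $R$. Since also $\hat v\ge j^{-1/4}$, we conclude that $P(\hat v\ge v_n/2)\to1$.

Finally, put $Z_n=(18/v_n)^{1/2}$ and $\varepsilon_n=9v_n^{1/2}$. We have just shown that $P(9M\le Z_n^2)\to1$. From $j^{-1/4}\le v_n\le1$ and $n\ge j^3$ it follows, for large $n$, that $Z_n\le\varepsilon_nn^{1/2}$ and $n^{-1/2}\le Z_nn^{-1/2}\le\frac12j^{-1/2}$. Therefore, if $n\notin E$,
$$n^{1/2}\Delta(Z_nn^{-1/2})=Z_n\psi(Z_nn^{-1/2})\le Z_nV_j(n^{-1/2})\le2v_nZ_n<\varepsilon_n.$$
This is (C), and Proposition 2.4 completes the proof. □

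## 4. The limits of extrapolation

We now show that neither restriction in Theorem 3.1 can be removed. Given estimators $\tilde H_n$, call $E$ *exceptional for $F$* if $\|\tilde H_n-F^n\|\to_p0$ under $F$ as $n\to\infty$ outside $E$.

THEOREM 4.1. *Let $\tilde H_n$ be any sequence of estimators.*

(a) *For every $k$ there is an $F\in\mathcal D_k$ for which every exceptional set has $m_E(x)\to\infty$.*

(b) *For every $k>\frac12$ there is a GPD with parameter $k$ for which no exceptional set has logarithmic density zero.*

The methods here are standard. Part (a) combines contiguity with a diagonal construction, and (b) rests on the known order of consistency in nonregular problems [Akahira (1975)].

PROOF. (a) Suppose that every member of $\mathcal D_k$ has an exceptional set with $m_E$ bounded. Define
$$q_m(z)=\begin{cases}z/2,&0\le z\le2,\\(z/2)^{1+1/m},&2\le z\le2^{m+1},\\z,&z\ge2^{m+1}.\end{cases}$$
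Let $S_1=1-F_1$ be a GPD tail with parameter $k$, and put
$$S_{m+1}=1-F_{m+1}=q_m(n_mS_m)/n_m.$$
The integers $n_m>2^{m+1}$ will be chosen in turn, subject to $n_{m+1}\ge40\cdot2^{m+2}n_m$. Each $S_m$ is ultimately a multiple of $S_1$, so $F_m\in\mathcal D_k$.

The density $dF_{m+1}/dF_m=q_m'(n_mS_m)$ lies in $[0,2]$, and equals 1 outside a set of $F_m$-probability $2^{m+1}/n_m$. By the Cauchy–Schwarz inequality, for any event $B$ determined by $n\le2n_m$ observations,
$$P_{F_{m+1}}(B)^2\le(1+2^{m+1}/n_m)^nP_{F_m}(B)\le\exp(2^{m+2})P_{F_m}(B). \tag{4.1}$$
By supposition, if $n_m$ is large enough, then for at least half of the $n\in(n_m,2n_m]$ the event $\|\tilde H_n-F_m^n\|>\frac1{20}$ has $F_m$-probability at most $\exp(-2^{m+2})/25$. By (4.1), its $F_{m+1}$-probability is at most $\frac15$.

At the point where $nS_m=2\log2$, the values of $F_m^n$ and $F_{m+1}^n$ approach $\frac14$ and $\frac12$ as $n_m\to\infty$. So we may also arrange that $\|F_m^n-F_{m+1}^n\|\ge\frac15$ for these $n$.

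The limit $F$ of the $F_m$ agrees with $F_{m+1}$ wherever $S_{m+1}\ge2^{m+2}/n_{m+1}$. Hence the laws of $n\le2n_m$ observations from $F$ and from $F_{m+1}$ differ by at most $\frac1{20}$ in total variation. For the selected $n$, therefore,
$$P_F\big(\|\tilde H_n-F^n\|\ge\tfrac1{10}\big)\ge\tfrac34.$$
An exceptional set for $F$ must contain all but finitely many of these $n$, and each block contributes at least $\frac14$ to $\sum1/n$.

It remains to check that $F\in\mathcal D_k$. We have $1-F=Q(S_1)$, where $Q$ is continuous and increasing. The ratio $pQ'(p)/Q(p)$ equals $1+1/m$ on the $m$th of a sequence of disjoint intervals tending to $0$, and equals 1 elsewhere. So $Q$ is regularly varying at $0$ with index 1, and $F$ inherits (2.1) from $F_1$. This contradicts the supposition.

(b) Let $\alpha=1/k<2$ and $1-F_\theta(x)=(1-x/\theta)^\alpha$ on $(0,\theta)$. Take $1\le\theta\le2$ and $\delta=n^{-1/\alpha}$. Splitting the integral at $\theta-\delta$ shows that the squared Hellinger distance between $F_\theta$ and $F_{\theta+\delta}$ is
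$$O\Big(\delta^\alpha+\delta^2\int_\delta^2u^{\alpha-3}\,du\Big)=O(n^{-1}).$$
So, for large $n$, the total variation distance between the laws of the two samples is at most $1-c$, with $c>0$ independent of $\theta$ and $n$. On the other hand,
$$F_\theta^n(\theta)-F_{\theta+\delta}^n(\theta)\ge1-\exp(-3^{-\alpha})=:2\eta.$$
Writing $\pi_n(\theta)=P_\theta(\|\tilde H_n-F_\theta^n\|\ge\eta)$, we obtain $\pi_n(\theta)+\pi_n(\theta+\delta)\ge c$. Hence $\int_1^3\pi_n\ge c/2$.

If each $F_\theta$ had an exceptional set of logarithmic density zero, then $(\log x)^{-1}\sum_{n\le x}\pi_n(\theta)/n$ would tend to $0$ for every $\theta$. This is impossible, by dominated convergence. □

## 5. A rule that approaches the ideal threshold

The rule (3.1) buys its small exceptional set by using very few exceedances. If we accept a set of logarithmic density zero, we can use almost as many as the remainder permits. Define
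$$R_*(\delta)=\sup\{R<1:\Delta(R)\le\delta\},\qquad N_n=nR_*^2(n^{-1/2}),\qquad T=\log N_n.$$
Thus $N_n$ is the number of exceedances at which the misfit reaches the level of the sampling error. It takes the place of the largest $N$ allowed by Smith's condition on $N^{1/2}\phi$. Under the hypotheses of Lemma 2.1(a), $N_n\to\infty$.

The second rule is
$$\hat N=\max\{N\le n:D(N)\le\log N\},\qquad M=\big\lfloor\hat N\exp\{-(\log\hat N)^{1/2}\}\big\rfloor. \tag{5.1}$$
Note that $N=1$ always qualifies.

THEOREM 5.1. *Let $F\in\mathcal D_k$ and $h_k\in\mathcal A$. There is a nonrandom set $E'$ of logarithmic density zero such that, as $n\to\infty$ outside $E'$,*
$$P(|\log\hat N-T|\le T^{1/3})\to1,\qquad(\log M)/T\to_p1,$$
*and* (5.1) *satisfies* (C) *with $\varepsilon_n=2\exp(-T^{1/5})$.*

The point is that $R_*$, being monotone, cannot often change abruptly. Say that $n$ is *$K$-regular* if
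$$R_*(e^un^{-1/2})\le e^{Ku}R_*(e^{-u}n^{-1/2})\quad\text{for all }1\le u\le\tfrac12\log n. \tag{5.2}$$
The next lemma is a form of the Hardy–Littlewood maximal inequality.

LEMMA 5.2. *The sum of $1/n$ over those $n\le x$ which are not $K$-regular is at most $16K^{-1}\log x$.*

PROOF. The function $\mu(t)=-\log R_*(e^{-t})$, $t\ge0$, is nondecreasing. Since $\Delta(R)\le R$, it satisfies $0\le\mu(t)\le t$. For each $n\le x$ that is not $K$-regular, there is an interval $I_n\subset[0,\log x]$, centred at $\frac12\log n$ and of length at least 2, across which $\mu$ increases by more than $K|I_n|/2$.

A minimal subfamily with the same union splits into two families of disjoint intervals. So the union has length at most $4K^{-1}\log x$. But $I_n$ contains $[\frac12\log n,\frac12\log(n+1))$, and these last intervals are disjoint, with lengths at least $1/(4n)$. □

PROOF OF THEOREM 5.1. Put $K=T^{1/4}$, and let $E'$ consist of the $n$ that are not $K$-regular. Since $K\to\infty$, Lemma 5.2 shows that $E'$ has logarithmic density zero. Let $n\notin E'$. The inequalities below that involve the sample hold with probability tending to 1.

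For $N=\lfloor N_n/4\rfloor$ we have $r_N<R_*(n^{-1/2})$. By Lemma 2.1(b), $D(N)\le1+2W_n\lambda(N)\le\log N$. Hence $\hat N\ge\lfloor N_n/4\rfloor$.

In the other direction, Lemma 2.1(b) gives $n^{1/2}\Delta(r_{\hat N})\le2\log\hat N$. Apply (5.2) with $u=\log(2\log\hat N)$ to get
$$\hat N/2\le z_{\hat N}^2\le nR_*^2(e^un^{-1/2})\le e^{2Ku}N_n.$$
So $t=\log\hat N$ satisfies $t-2T^{1/4}\log(2t)\le T+\log2$. The left side increases for $t\ge2T^{1/4}$, and for large $T$ it exceeds the right side at $t=T+T^{1/3}$. This proves the first assertion. It follows that
$$\log M=T-T^{1/2}+O(T^{1/3}). \tag{5.3}$$

Now apply (5.2) with $u=T^{1/5}$, and put
$$Z_n=\tfrac12e^{-Ku}N_n^{1/2}. \tag{5.4}$$
Then $Z_nn^{-1/2}<R_*(e^{-u}n^{-1/2})$, so that $n^{1/2}\Delta(Z_nn^{-1/2})\le e^{-u}<\varepsilon_n$. Also $Z_n\le\varepsilon_nn^{1/2}$, because $N_n\le n$. Finally, $\log Z_n^2=T-O(T^{9/20})$, and (5.3) gives $9M\le Z_n^2$. □

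## 6. Limit law $\Psi_\alpha$, $\alpha=2$

Let $F\in\mathcal D_{1/2}$ have upper endpoint $x_0$. The error of the sample maximum is of order
$$d_n=x_0-y(n^{-1/2}).$$
With $M$ given by (5.1), we estimate $x_0$ by
$$\hat x_0=\hat b(M)+\hat c=s_M^{-1}\sum_{i\le M}i^{-1}\{X_{(i)}+\hat c\,i^{\hat k}\},\qquad\hat c=\hat a/\hat k.$$
Write $\Delta_{1/2}$ for the misfit $\Delta$ computed with straight lines.

THEOREM 6.1. *Let $F\in\mathcal D_{1/2}$, and suppose that either*

(i) *$\mathcal A=\mathcal G_{1/2}$, or*

(ii) *$\mathcal A=\mathcal G$ and $\Delta_{1/2}(R)=o\{R/\log(1/R)\}$.*

*Then, as $n\to\infty$ outside $E'$, we have $\hat c/d_n\to_p1$ and*
$$(\log N_n)^{1/2}\,\frac{\hat x_0-x_0}{d_n}\to_d\mathscr N(0,1). \tag{6.1}$$

REMARK. In case (i), $\alpha=2$ is known, as in Smith's Section 6, and nothing else is assumed. In case (ii) the procedure does not use $\alpha$. In both cases, for $n\notin E'$, the interval $\hat x_0\pm z\hat c(\log M)^{-1/2}$ has limiting coverage $2\Phi(z)-1$, where $\Phi$ is the standard normal distribution function.

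PROOF. We first show that $(k_n-\frac12)T\to0$. In case (i), $k_n=\frac12$. In case (ii), there is a line $g$ for which $g^{-1}(y(zn^{-1/2}))-z=o(1/\log n)$ uniformly in $z\le5$. Comparing this with (2.2) and using (2.4) gives $k_n-\frac12=O(\varepsilon_n)+o(1/\log n)$. This suffices, as $T\le\log n$.

Since $\Delta_{1/2}(R)=o(R)$, the ratio $\{y(r/2)-y(r)\}/\{y(r)-y(2r)\}$ tends to $\frac12$ as $r\to0$. Summing over successive halvings of $r$, we find
$$x_0-y(r)\sim y(r)-y(2r),\qquad r\to0. \tag{6.2}$$

Write $g_n(z)=\theta_n-c_nz^{2k_n}$, where $c_n=a_n/k_n$. By (2.2) at $z=1,2$ and (6.2), $c_n\sim d_n$. Lemma 2.3(a) then gives $\hat c/d_n\to_p1$.

Next put $r=2\varepsilon_nn^{-1/2}$. By (2.2) at $z=2\varepsilon_n$ and $z=4\varepsilon_n$, both $\theta_n-y(r)$ and $y(r)-y(2r)$ lie between $0$ and $c_n(5\varepsilon_n)^{2k_n}$. With (6.2) this gives
$$\theta_n-x_0=O(c_n\varepsilon_n^{2k_n})=o(c_nT^{-1/2}). \tag{6.3}$$

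By (2.3),
$$\frac{\hat x_0-\theta_n}{c_n}=\frac{k_n\Sigma_M}{s_M}+\frac1{s_M}\sum_{i\le M}i^{k_n-1}\Big(\frac{\hat c\,i^{\hat k}}{c_ni^{k_n}}-1\Big).$$
By Lemma 2.3(a), the expression in parentheses is $O_p(\delta_M)\{1+\log(M/i)\}$, uniformly in $i$. The last sum is therefore $O_p(\delta_MM^{k_n})=O_p(\lambda(M))=o_p(T^{1/2})$.

Since $M^{k_n-1/2}\to_p1$ and $\varepsilon_nT\to0$, Lemma 2.3(b) and (c) give $\Sigma_M=-2A_M+o_p(T^{1/2})$. Finally, $s_M/T\to_p1$. Together with (6.3), these facts show that the left side of (6.1) is $-A_M/T^{1/2}+o_p(1)$, and Lemma 2.3(c) applies. □

The variance in (6.1) could not be improved by knowing the whole function $\Delta=\Delta_F$. Let
$$\mathcal C(F)=\{F'\in\mathcal D_{1/2}:\Delta_{F'}(R)\le\Delta_F(R)\text{ for all }0<R<1\}.$$

THEOREM 6.2. *Let $F\in\mathcal D_{1/2}$, let $\mathcal A$ be either family, and let $z>0$. For any estimators $\tilde x_n$,*
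$$\liminf_{n\to\infty}\ \sup_{F'\in\mathcal C(F)}P_{F'}\Big\{|\tilde x_n-x_0(F')|>\frac{z\,d_n(F')}{\{\log N_n(F)\}^{1/2}}\Big\}\ge2\{1-\Phi(z)\}.$$
*If $\mathcal A=\mathcal G_{1/2}$, the bound is attained as $n\to\infty$ outside $E'$ by $\hat x_0$ with the nonrandom choice $M=\lfloor Z_n^2/9\rfloor$, where $Z_n$ is given by* (5.4).

PROOF. Put $R=R_*(n^{-1/2})$ and $N=N_n=nR^2$. For fixed real $t$, let $\delta=t(nT)^{-1/2}$ and $\eta=\delta/R=t(N\log N)^{-1/2}$. Define $F_t$ by
$$y_t(r)=\delta-(1+\eta)r\quad(r\le R),\qquad y_t(r)=-r\quad(R<r<1).$$
Its misfit is $0$ for $r\le R$. For $r>R$, the line $g(r)=-r$ shows that its misfit is at most $|\delta|$, whereas $\Delta_F(r)>n^{-1/2}$. Hence $F_t\in\mathcal C(F)$ for large $n$. Its endpoint is $\delta$, and $d_n(F_t)=(1+\eta)n^{-1/2}$.

The distributions $F_t$ agree below $-R$. The number $N'$ of observations above $-R$ is binomial with mean $N$. Under $F_0$ these observations are $-RY_i$, where the $Y_i$ are independent with density $2u$ on $(0,1)$. The log likelihood ratio of $F_t$ to $F_0$ is
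$$\sum_{i\le N'}\{\log(1+\eta/Y_i)_+-2\log(1+\eta)\}.$$
Since $P(1/Y_i>x)=x^{-2}$, the classical limit theorems for sums give $\max_i|\eta|/Y_i\to_p0$ and
$$U_n:=\frac{\sum(Y_i^{-1}-2)}{(N\log N)^{1/2}}\to_d\mathscr N(0,1),\qquad\frac{\sum Y_i^{-2}}{N\log N}\to_p1.$$
The log likelihood ratio is thus $tU_n-t^2/2+o_p(1)$.

Under such an expansion, the local asymptotic minimax theorem [van der Vaart and Wellner (1996), Theorem 3.11.5] states that any statistics $\tilde t_n$ satisfy, for $z'>0$,
$$\sup_{I\text{ finite}}\ \liminf_{n\to\infty}\ \max_{t\in I}P_{F_t}(|\tilde t_n-t|>z')\ge2\{1-\Phi(z')\}.$$
Take $\tilde t_n=(nT)^{1/2}\tilde x_n$ and let $z'\downarrow z$.

For the last assertion, take any sequence of distributions in $\mathcal C(F)$. Condition (C) holds along it with the same $Z_n$ and $\varepsilon_n$, and $k_n=\frac12$. Relation (6.2) holds uniformly on $\mathcal C(F)$, since it was deduced from a bound on $\Delta_{1/2}$. The proofs of (2.2), (2.3), Lemma 2.3 and Theorem 6.1 use nothing else about the distribution. So (6.1) holds along the sequence. □

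EXAMPLE. Suppose that
$$1-F(x_0-x)=Cx^2\{1+C'x^\beta+o(x^\beta)\},\qquad C'\ne0,\ \beta>0.$$
Then $\Delta_{1/2}(R)$ has exact order $R^{1+\beta}$. The tangent line at $r=0$ gives the upper bound, and the second difference of $y$ at $R/3$, $2R/3$ and $R$ gives the lower bound. With $\mathcal A=\mathcal G_{1/2}$, all large $n$ are $K$-regular for a fixed $K$, so $E'$ is finite. Moreover,
$$\log N_n\sim\frac{\beta}{1+\beta}\log n.$$
Woodroofe's estimator, for a smooth $F$ known up to location, has asymptotic variance $d_n^2/\log n$. The best efficiency over $\mathcal C(F)$ is therefore $\beta/(1+\beta)$ relative to his.

This qualifies the conclusion of Smith (1987), Section 6, that ignorance of the slowly varying part of $F$ costs nothing. The norming constant obtained there contains $\log N$ where Woodroofe's contains $\log n$, and Theorem 6.2 shows that the difference cannot be recovered. What costs nothing further, at almost all sample sizes, is ignorance of the size of the remainder.

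## 7. Concluding remarks

For $k\le\frac12$, membership of a domain of attraction is enough for consistent estimation of $F^n$, once a very thin set of sample sizes is excluded. The case $k=\frac12$ is the boundary of this result. It is also the case in which a rough choice of threshold is enough for full efficiency.

The results are asymptotic, and we do not put the rules forward for samples of ordinary size. The rule (3.1) has $M\le j_n^{1/4}$, and the gain in (6.1) is only logarithmic. We have used explicit estimators because they are easy to control as $k_n$ crosses $\frac12$, and we have not proved the corresponding statements for maximum likelihood. We also do not know whether (6.1) can be achieved with an exceptional set as thin as that of Theorem 3.1, or whether the condition in Theorem 6.1(ii) can be dropped by using other weights.
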